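# Sequential Monte Carlo optimization of noisy nonconvex costs with long memory: a sharp threshold at the decay exponent 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimization of a cost that depends on $T$ bounded unknowns of fixed dimension. The cost consists of arbitrary continuous single-site terms, bilinear couplings of arbitrary signs bounded by $A|t-s|^{-\alpha}$, and a linear term whose coefficients contain Gaussian noise of fixed variance $\sigma^2$. Without the noise, the problem is NP-hard for every $\alpha$. We introduce a recursive sequential Monte Carlo method and prove that, for $\alpha>3/2$, it finds a point within distance $\varepsilon$ of the global minimizer with probability $1-\delta$, using a number of real arithmetic operations and single-site minimizations that is polynomial in $T$, $1/\varepsilon$ and $1/\delta$. This holds for all fixed $A$ and $\sigma>0$, with a degree that depends on them. The exponent cannot be lowered: for $\alpha<3/2$ and a sufficiently large constant $A/\sigma$, the noisy problem is NP-hard under randomized reductions. The Imry–Ma exponent of random-field spin chains is thus also a threshold of computational complexity.

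**Keywords**

Global optimization; MAP estimation; sequential Monte Carlo; long memory; smoothed analysis; random-field models.

## 1 Introduction

High-dimensional objective functions are often built up one term at a time, with each new term depending on all the earlier unknowns. Míguez, Crisan and Djurić [1] proposed to minimize such costs by matching them to a state-space model and searching the random grid produced by a particle filter. They proved almost sure convergence to a global minimizer. For $T+1$ unknowns in $\mathbb R^d$ and accuracy $\varepsilon$, however, their sufficient number of particles is roughly $\varepsilon^{-4d(T+1)}$. Their more efficient algorithm, the trellis search of [2], needs a Markov cost. This leaves open whether a particle method can solve a nonconvex, path-dependent problem at a cost polynomial in $T$.

In the worst case it cannot, unless NP-hard problems are easy. Even a quartic polynomial with nearest-neighbor interactions is strongly NP-hard to minimize on a cube [3]. In estimation problems, though, the parameters of the cost are noisy observations, which places us in the setting of smoothed analysis [4].

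In this paper we answer the question for costs with arbitrary single-site terms, bilinear couplings bounded by $A|t-s|^{-\alpha}$, and Gaussian noise of fixed variance $\sigma^2$ in the linear term.

- For $\alpha>3/2$ and any $A/\sigma$, a particle method locates the global minimizer with high probability, using polynomially many real operations and single-site minimizations (Theorem 2). For binary unknowns it returns the exact minimizer.
- For $\alpha<3/2$ and a large constant $A/\sigma$, the problem is NP-hard under randomized reductions (Theorem 3).

The algorithm does not truncate the memory. Discarding the couplings beyond lag $\ell\le T/2$ can change the cost by an amount of order $T\ell^{1-\alpha}$, which is unbounded when $\alpha<2$. Instead, we split the time interval in two and represent the interaction between the halves by an auxiliary vector. This vector has a large dimension, but for $\alpha>3/2$ the set of fields that it needs to reproduce has bounded Gaussian width. A particle population tracks the vector at decreasing temperatures, and the two halves are solved recursively. The main difficulty is that there are $\log_2T$ nested levels, whose inputs are chosen adaptively, so we can afford to lose only a constant factor per level. We achieve this through changes of measure that compose across the levels.

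The closest earlier results are of three kinds. First, smoothed polynomial bounds are known for problems that have pseudo-polynomial algorithms [5] and for quasi-concave objectives of constant rank [6], while correlation decay gives algorithms for sparse networks with weak couplings [7]. Our problem is strongly NP-hard and dense, its rank is unbounded, and its couplings may be strong. Second, the value $3/2$ is known in statistical physics from the Imry–Ma argument [8]. A random field destroys the order of a *ferromagnetic* chain for $\alpha>3/2$ [9], whereas order survives a weak field for $1<\alpha<3/2$ [10, 11]. These results do not give an algorithm for couplings of mixed signs. Third, annealed particle methods for costs like those of [1] are developed in [12]. To our knowledge, neither the polynomial bound nor the computational threshold has been established before.

Several of our tools are borrowed. The auxiliary vector is the Hubbard–Stratonovich variable, used for sampling in [13]. Gaussian width appears as a measure of the complexity of an interaction in [14]. Recursive particle methods are studied in [15], and weights computed from a mixture proposal in [16]. The analysis uses the Poisson functional representation [17] and an inequality of Vitale [18]. The lower bound adapts Dyson's hierarchical induction [19].

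Sections 2 and 3 fix the notation and the problem. Section 4 constructs a hierarchical model matched to the cost, and Section 5 gives examples. The algorithm is described and analyzed in Section 6. Section 7 proves the lower bound and Section 8 concludes.

## 2 Notation

The Euclidean norm is $|\cdot|$, and $\varphi_s$ is the density of a centered Gaussian vector whose entries are independent with variance $s$. We write $N(0,s)$ for its law.

We take $T=2^D\ge2$, adding dummy sites if necessary. The *dyadic intervals* are $\{1,\dots,T\}$ and the intervals obtained from it by repeated halving. The halves of $I$ are $I^-$ and $I^+$. Each site carries $d$ coordinates, and $\mathbb R^I$ is the space of the coordinates of the sites in $I$. Vectors and matrices on $I$ are extended by zeros when needed. We put $\mathsf B=[-1,1]^{dT}$.

The *width* $w(Q)$ of a symmetric matrix is the sum of the Euclidean norms of its rows. For a standard Gaussian vector $Z$,
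$$E\sup_{x\in\mathsf B}Z\cdot Qx=E\|QZ\|_1\le w(Q).\tag{1}$$

## 3 Problem statement

We aim to minimize
$$C_T(x;y)=\sum_{t=1}^T\Big[f_t(x_t)+\sum_{s<t}x_t^\top J_{ts}x_s-y_t\cdot x_t\Big],\qquad x_t\in\mathcal X_t .\tag{2}$$
This is an additive recursive cost in the sense of [1], in which each partial cost depends on the whole path. Our assumptions are as follows.

- **(A1)** Each $\mathcal X_t\subset[-1,1]^d$ is nonempty and compact, and $f_t$ is continuous on it.
- **(A2)** Every entry of $J_{ts}$ is at most $A(t-s)^{-\alpha}$ in absolute value.
- **(A3)** $y=\bar y+\sigma Z$, where $\sigma>0$, $Z$ is standard Gaussian and $\bar y$ is independent of $Z$.

The sets, functions and couplings are deterministic. We condition on $\bar y$ throughout. The algorithm knows $y$ and $\sigma$, but not $\bar y$.

We count operations on real numbers. Elementary functions and standard random draws have unit cost, and the square root of a positive semidefinite matrix has cubic cost. We also count *single-site minimizations*, each of which minimizes $f_t$ plus a quadratic polynomial over $\mathcal X_t$ to a prescribed accuracy. The answer can be any fixed Borel function of the input that has this accuracy. Enumeration suffices for a finite set, and a grid search suffices for a Lipschitz function on a cube.

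The noise is essential. Without it, any instance of MAX-CUT, multiplied by $AT^{-\alpha}$, satisfies (A1) and (A2) and is solved by a minimization of inverse polynomial accuracy.

## 4 Hierarchical models

**Definition 1** *Let $Q_I$ be a positive semidefinite matrix on $\mathbb R^I$ for every dyadic interval with $|I|\ge2$. The family $\{Q_I\}$ is matched to the cost if*
$$C_T(x;y)=\sum_t\tilde f_t(x_t)-\frac12\sum_Ix^\top Q_Ix-y\cdot x,$$
*where each $\tilde f_t-f_t$ is a quadratic form. The total width of the family is*
$$\mathsf W=\frac1\sigma\max_t\sum_{I\ni t}w(Q_I).$$

**Proposition 1** *Assume (A2) with $\alpha>1$. A matched family satisfying*
$$w(Q_I)\le cA\sum_{n=1,2,4,\dots,|I|}n^{3/2-\alpha},\qquad c=c(\alpha,d),\tag{3}$$
*can be computed in polynomially many operations.*

**Proof:** For a symmetric matrix $W$, let $\operatorname{abs}W=(W^2)^{1/2}$. Then $\operatorname{abs}W-W$ is positive semidefinite. The matrices $W$ and $\operatorname{abs}W$ have the same row norms, because they have the same square. If $W$ only couples a set $B$ to a disjoint set $B'$, then $\operatorname{abs}W$ is block diagonal, with blocks on $B$ and $B'$.

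Write the bilinear part of (2) as $\frac12x^\top Jx$ with $J$ symmetric. Given sites $s<t$, let $I$ be the smallest dyadic interval containing both. Let $n$ be the least power of two for which they lie in the two dyadic intervals $B,B'$ of length $n$ adjacent to the midpoint of $I$. Then $t-s>n/2$. Grouping the pairs of sites in this way gives $J=\sum_{I,n}W_{I,n}$, where $W_{I,n}$ couples $B$ to $B'$ and has row norms at most $cAn^{1/2-\alpha}$.

We use the identity $W=\operatorname{abs}W-(\operatorname{abs}W-W)$. Put $\operatorname{abs}W_{I,n}-W_{I,n}$ into $Q_I$, and assign the two diagonal blocks of $\operatorname{abs}W_{I,n}$ to $B$ and $B'$. A dyadic interval receives at most two such blocks, one from each endpoint.

Next, process the intervals from the longest to the shortest. Let $R_I$ be the sum of all the blocks assigned to $I$. Write $R_I=P+O$, where $O$ couples $I^-$ to $I^+$ and $P$ is block diagonal. Add $\operatorname{abs}O-O$ to $Q_I$, and assign the two diagonal blocks of $P+\operatorname{abs}O$ to $I^-$ and $I^+$. The blocks that reach a single site are absorbed into $\tilde f_t$. The resulting family is matched.

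Corresponding rows of $P$ and $O$ have disjoint supports. Hence each row norm of $P+\operatorname{abs}O$ is at most $\sqrt2$ times the corresponding row norm of $R_I$.Let $\varrho(n)$ be the largest row norm of the matrices $R_I$ with $|I|=n$. Then $\varrho(T)=0$ and
$$\varrho(n)\le2cAn^{1/2-\alpha}+\sqrt2\,\varrho(2n).$$
Since $2^{1-\alpha}<1$, it follows that $\varrho(n)\le c'An^{1/2-\alpha}$. Each contribution to $Q_I$ at scale $n$ has at most $2dn$ nonzero rows, which proves (3). □

For $\alpha>3/2$, the sum in (3) is bounded, so $\mathsf W=O((A/\sigma)\log T)$.

For a dyadic interval $I$, a vector $h$ (the *field*) and $x\in\prod_{t\in I}\mathcal X_t$, define
$$H_I(x;h)=\sum_{t\in I}\tilde f_t(x_t)-\frac12\sum_{I'\subset I}x^\top Q_{I'}x-h\cdot x .$$
The cost on the full interval with $h=y$ is $C_T$. When $I$ is understood, we write $Q=Q_I$ and $S=Q^{1/2}$. For every $u\in\mathbb R^I$,
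$$H_{I^-}(x;h+Su)+H_{I^+}(x;h+Su)=H_I(x;h)+\tfrac12|u-Sx|^2-\tfrac12|u|^2 .\tag{4}$$
Fixing $u$ therefore separates the two halves.

Let $x^*(h)$ be a Borel choice of a minimizer of $H_I(\cdot;h)$. Adding the two optimality inequalities for fields $h$ and $h'$ gives
$$(x^*(h)-x^*(h'))\cdot(h-h')\ge0 .\tag{5}$$
By (4), the choice $u=Sx^*(h)$ makes $x^*(h)$ optimal for both halves. The particles will search for this value of $u$.

## 5 Examples

**Example 1** *MAP estimation.* Let the signal $X$ have a prior density proportional to the exponential of minus the first two terms of (2), summed over $t$. Suppose that we observe $Y_t=X_t+\sigma_0Z_t$. The negative log-posterior has the form (2) with $y=Y/\sigma_0^2$, after $|x_t|^2/(2\sigma_0^2)$ is absorbed into $f_t$. Assumption (A3) holds with $\sigma=1/\sigma_0$, even if the prior is misspecified. Encoding symbols as coordinate vectors covers arbitrary pair potentials on a finite alphabet.

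**Example 2** *Filter design.* Consider a least-squares version of the cross-talk problem in [1]. We minimize $\frac12|Y-\mathsf Hx|^2+\sum_tf_t(x_t)$, where $\mathsf H$ is the full convolution with a response of size $O(k^{-\alpha})$ at lag $k$, $\alpha>1$, and $Y$ contains white Gaussian noise. The coefficients $x_t$ may be quantized or carry nonconvex penalties. The matrix $\mathsf H^\top\mathsf H$ satisfies (A2). If the transfer function has no zero on the unit circle, the covariance of $y=\mathsf H^\top Y$ is bounded below by a positive multiple of the identity, which gives (A3). The response need not have minimum phase.

## 6 Algorithms

### 6.1 A recursive particle method

Fix a matched family. Let $s_0$ be the maximum of $1$ and the numbers $\sum_{i,j}|(Q_I)_{ij}|$, so that $|Sx|^2\le s_0$ on $\mathsf B$. The temperatures are $s_m=2^{-m}s_0$.

The procedure $\mathrm{Solve}(I,h,k,b)$ takes an accuracy index $k\ge1$ and an integer budget $b\ge0$. We say that a call *succeeds* if its output $x$ satisfies
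$$H_I(x;h)\le\min H_I(\cdot;h)+s_k/2 .$$
If $|I|=1$, the procedure makes one single-site minimization with this accuracy. Otherwise it runs as follows.

- *Initialization.* Set $r_1=\varphi_{s_1}$ on $\mathbb R^I$.
- *Recursive step.* For $m=1,2,\dots$, until no particle is retained:

  i. Draw particles $(u,\tau)\in\mathbb R^I\times(0,\infty)$ from a Poisson process of intensity $r_m(u)\,du\,d\tau$. The *class* of a particle is $\nu=\max\{0,\lceil\log_2\tau\rceil\}$. Retain it if
  $$b'=b-|m-k|-2\nu\ge0 .$$

  ii. For each retained particle, call $\mathrm{Solve}(I^-,h+Su,m,b')$ and $\mathrm{Solve}(I^+,h+Su,m,b')$. Concatenate the outputs into $x$.

  iii. Give the particle the weight
  $$\beta=2^{-\nu/4}\min\Big\{1,\frac{\varphi_{s_m}(u-Sx)}{\tau\,r_m(u)}\Big\}^2 .\tag{6}$$
  Set $r_{m+1}(\cdot)=\sum\beta\,\varphi_{s_{m+1}}(\cdot-Sx)$, summing over the retained particles.

- *Output.* Return the point with the least $H_I(\cdot;h)$ among those found, or a fixed feasible point if none was found.

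Step i only requires sampling from a finite Gaussian mixture, with arrival times $\tau$ in a bounded interval. The weights favor particles with $u\approx Sx$. Late arrivals are given smaller budgets, and so are steps far from $k$.

We realize the randomness in a way that does not depend on the proposals. A *seed* for $I$ is a sequence of independent unit-rate Poisson processes $\Pi_m$ on $\mathbb R^I\times(0,\infty)$. Every point is marked with independent seeds for $I^-$ and $I^+$. At step $m$, a point $(u,q)\in\Pi_m$ is read as the particle with $\tau=q/r_m(u)$, and its marks drive its two calls. This has the law prescribed in step i. Note that the arguments of a call are independent of its own seed.

### 6.2 Changes of measure

The fields passed down the recursion depend on the noise. The following notion controls this dependence. For a function $p\ge0$ on $\mathbb R^{dT}$, put $p^Q(h)=\sup_{x\in\mathsf B}p(h-Qx)$.

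**Definition 2** *A nonnegative kernel $\mathcal K$ on $\mathbb R^{dT}$ is $Q$-dominated if there is a random vector $\chi$ such that*
$$\int p(h)\,\mathcal K\Psi(h)\,dh\le\int\Psi(h)\,E[p^Q(h-\chi)]\,dh$$
*for all bounded Lipschitz $p\ge0$ and all Borel $\Psi\ge0$.*

**Lemma 1** *If $\mathcal K_j$ is $Q_j$-dominated for $j=1,\dots,\ell$, then under (A3),*
$$E[(\mathcal K_1\cdots\mathcal K_\ell1)(y)]\le\exp\Big(\sum_jw(Q_j)/\sigma\Big).$$

**Proof:** Let $p$ be the density of $y$, and let $\mathsf K=Q_1\mathsf B+\dots+Q_\ell\mathsf B$. Apply Definition 2 successively and move each supremum inside the expectations. The left side is at most
$$E\int\sup_{v\in\mathsf K}p(h-\chi_1-\dots-\chi_\ell-v)\,dh=E\exp\sup_{v\in\mathsf K}\Big(\frac{Z\cdot v}\sigma-\frac{|v|^2}{2\sigma^2}\Big),$$
where the equality follows by translating the variable of integration. Vitale's inequality [18] states that a bounded centered Gaussian process $(X_v)$ satisfies
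$$E\exp\sup_v\big(X_v-\tfrac12EX_v^2\big)\le\exp E\sup_vX_v .$$
The claim follows from (1). □

### 6.3 Convergence analysis

We run $\mathrm{Solve}(\{1,\dots,T\},y,k,b)$ under (A1) and (A3). A *chain* of length $\ell\le D$ consists of intervals $I_0=\{1,\dots,T\},I_1,\dots,I_\ell$, each a half of the preceding one, together with integers $m_1,\dots,m_\ell\ge1$. Put $m_0=k$ and $V=\sum_j|m_j-m_{j-1}|$. Then
$$\sum_{\text{chains of length }\ell}2^{-V}\le6^\ell .\tag{7}$$

We first bound the work. The bound holds whether or not the calls succeed.

**Lemma 2** *The expected total number of calls is at most $2^{b+1}T^8e^{\mathsf W}$.*

**Proof:** Fix the arguments of a call other than its field $h$. Define
$$\mathcal K_m\Psi(h)=E\int r_m(u)\Psi(h+Su)\,du,$$
with $r_m=0$ after termination. We claim that $\mathcal K_m/13$ is $Q$-dominated. For $m=1$ this is immediate, because $\mathcal K_1$ is a Gaussian translation and $p\le p^Q$.

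Consider $\mathcal K_{m+1}$. A retained point $(u,q)\in\Pi_m$ of class $\nu$ produces $x=X_\nu(h+Su)$, where the random function $X_\nu$ depends only on the marks of the point. Its weight is therefore bounded by
$$\sum_\nu2^{-\nu/4}\min\big\{1,\varphi_{s_m}(u-SX_\nu(h+Su))/q\big\}^2,$$
where the sum is over the classes that can be retained. We have $\int_0^\infty\min\{1,a/q\}^2dq=2a$. Campbell's formula, with an independent $\eta'\sim N(0,s_{m+1})$, gives
$$\mathcal K_{m+1}\Psi(h)\le\sum_\nu2^{1-\nu/4}\,E\!\int\varphi_{s_m}\big(u-SX_\nu(h+Su)\big)\,\Psi\big(h+QX_\nu(h+Su)+S\eta'\big)\,du .$$
Multiply by $p(h)$ and integrate. Substitute $h=h'-Su$, and then $u=SX_\nu(h')+\eta$. The expectation in the term indexed by $\nu$ becomes, with $\eta\sim N(0,s_m)$,
$$E\int p\big(h'-QX_\nu(h')-S\eta\big)\,\Psi(h'-S\eta+S\eta')\,dh'\le\int\Psi(h)\,E[p^Q(h-S\eta')]\,dh .$$
Since $\sum_{\nu\ge0}2^{1-\nu/4}<13$, the claim follows.

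The arrival times of class $\nu$ form an interval of length at most $2^\nu$. Fix a chain and classes $\nu_1,\dots,\nu_\ell$, which together determine all the budgets. By Lemma 1, the expected number of calls reached through these choices is at most $13^\ell2^{\sum\nu_j}e^{\mathsf W}$. It is zero unless $V+2\sum\nu_j\le b$, so we may multiply the bound by $2^{b-V-2\sum\nu_j}$. Summing over the classes and using (7) gives $2^b156^\ell e^{\mathsf W}$. Finally, $\sum_{\ell\le D}156^\ell\le2T^8$. □

To prove success, we follow one *tagged* particle at each step. Fix $I$, a field $h$ and a seed, and abbreviate $x^*=x^*(h)$. The tagged point $(u_m,q_m)$ of $\Pi_m$ is the one that minimizes $q/\varphi_{s_m}(u-Sx^*)$. Let $\kappa_m$ be the minimum value, and let $\eta_m=u_m-Sx^*$. By the mapping theorem for Poisson processes, $\kappa_m$ is exponential with mean one and $\eta_m\sim N(0,s_m)$. These variables are mutually independent, and independent of $h$ and of the marks.

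Write $\Delta(x)=H_I(x;h)-H_I(x^*;h)$, and define
$$\Gamma(\xi)=\max_x\Big\{\xi\cdot S(x-x^*)-\tfrac12|S(x-x^*)|^2-\Delta(x)\Big\},\qquad\rho_m=\frac{\Gamma(2\eta_m)}{s_m}.\tag{8}$$
Note that $0\le\rho_m\le2|\eta_m|^2/s_m$.

If the tagged particle is retained, let $x_m$ be its output and put $z_m=S(x_m-x^*)$. Set $z_0=-Sx^*$. Let $g_m$ be the component of $\eta_m/\sqrt{s_m}$ in the direction of $z_{m-1}$, using a fixed direction if $z_{m-1}$ is zero or undefined. Given the earlier steps, $g_m$ is standard normal and independent of $\kappa_m$. Finally, set
$$G_m=\kappa_m+g_m^2,\qquad K_m=\sum_{i\ge0}4^{-i}G_{m-i}+\sum_{i\ge1}4^{-i}\rho_{m-i},\tag{9}$$
with $G_m=\rho_m=0$ for $m\le0$.

**Lemma 3** *Suppose that the tagged particles of steps $1,\dots,m-1$ were retained and that their calls succeeded. Then the class of the tagged particle of step $m$ satisfies $\nu_m\le c_1(1+K_m)$, for an absolute constant $c_1$. If this particle is retained and its calls succeed too, then*
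$$\Delta(x_m)+\tfrac12|z_m|^2\le(2+\rho_m)s_m .\tag{10}$$

**Proof:** When both calls succeed, comparing $x_m$ with $x^*$ in (4) gives
$$\Delta(x_m)+\tfrac12|z_m|^2\le s_m+\eta_m\cdot z_m .\tag{11}$$
Doubling this inequality and using (8) proves (10). As $\Delta\ge0$, inequality (11) also gives $\varphi_{s_m}(\eta_m-z_m)\ge e^{-1}\varphi_{s_m}(\eta_m)$. The denominator in (6) is $q_m=\kappa_m\varphi_{s_m}(\eta_m)$, so the tagged weight satisfies
$$\beta_m\ge2^{-\nu_m/4}\min\{1,(e\kappa_m)^{-1}\}^2\ge2^{-\nu_m/4}e^{-2\kappa_m}.$$

We apply these facts at step $m-1$. Since $r_m(u_m)\ge\beta_{m-1}\varphi_{s_m}(\eta_m-z_{m-1})$,
$$
\begin{aligned}
\log\tau_m&\le\log\kappa_m-\log\beta_{m-1}+\frac{|z_{m-1}|^2/2-\eta_m\cdot z_{m-1}}{s_m}\\
&\le\kappa_m+\frac{\log2}4\,\nu_{m-1}+2\kappa_{m-1}+\frac{g_m^2}2+4(2+\rho_{m-1}).
\end{aligned}
$$
This also holds for $m=1$, with $\beta_0=1$ and $\nu_0=\kappa_0=0$, because $|z_0|^2\le s_0$. Hence
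$$\nu_m\le\tfrac14\nu_{m-1}+c\,(1+G_m+G_{m-1}+\rho_{m-1}),$$
and iteration proves the claim. □

Every chain determines a sequence of tagged fields and seeds. Start with $h_0=y$ and the seed of the first call. Link $j$ takes the tagged point of step $m_j$ for the pair $(I_{j-1},h_{j-1})$, sets
$$h_j=h_{j-1}+S_{I_{j-1}}u_{m_j},$$
and passes on the mark of that point for $I_j$. This makes sense even if the algorithm does not make the corresponding calls. Let $K^{(j)}$ be the variable $K_{m_j}$ of link $j$.

The next lemma is the key estimate. It shows that the difficulties met at different levels add up to a total of order $\ell+\mathsf W$.

**Lemma 4** *For every chain of length $\ell$,*
$$E\exp\Big(\frac1{200}\sum_{j=1}^\ell K^{(j)}\Big)\le2^\ell e^{\mathsf W}.$$

The proof is given in the Appendix.

**Theorem 1** *Assume (A1) and (A3), and let a matched family of total width $\mathsf W$ be given. Let $\varepsilon,\delta\in(0,1/2)$. With suitable $k$ and $b$ and a cap on the number of calls, the algorithm returns a point whose cost is within $\varepsilon$ of the minimum with probability at least $1-\delta$. It uses at most*
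$$M=\Big(\frac{dTs_0e^{\mathsf W}}{\varepsilon\delta}\Big)^{c}$$
*operations and single-site minimizations, and never requests an accuracy finer than $1/M$. Here $c$ is an absolute constant.*

**Proof:** Take $k=\lceil\log_2(s_0/\varepsilon)\rceil$ and $\Lambda=\mathsf W+\log(4T^4/\delta)$. By Lemma 4 and (7),
$$E\sum_{\text{chains}}2^{-V}\exp\Big(\sum_jK^{(j)}/200\Big)\le2T^4e^{\mathsf W}.$$
Markov's inequality shows that, with probability at least $1-\delta/2$, every chain satisfies
$$\sum_jK^{(j)}\le200(V+\Lambda).\tag{12}$$
We work on this event.

For a tagged call with accuracy index $k'$, let $m^*$ be the first step $m$ with $2+\rho_m\le2^{m-k'-1}$. It is almost surely finite. By (10), the call succeeds if its tagged particles up to step $m^*$ are retained and their calls succeed. Say that a chain is *needed* if $m_j\le m^*$ at every link.

Consider a link of a needed chain with $m_j>m_{j-1}$. Step $m_j-1$ does not meet the stopping condition, and $\rho_{m_j-1}\le4K^{(j)}$. Therefore
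$$m_j-m_{j-1}\le2+\log_2(2+4K^{(j)})\le c_2+K^{(j)}/800 .$$
The total variation $V$ is at most $k$ plus twice the sum of the upward moves. By (12),
$$V\le k+2c_2D+(V+\Lambda)/2 .$$
Since $D\le\Lambda$, there is an absolute constant $c_3$ such that every needed chain satisfies
$$\sum_j\Big[\,|m_j-m_{j-1}|+2c_1(1+K^{(j)})\Big]\le c_3(k+\Lambda).\tag{13}$$
Choose $b=\lceil c_3(k+\Lambda)\rceil$.

We claim that a tagged call at the end of a needed chain succeeds whenever its budget is at least $b$ minus the left side of (13). We use induction on $|I|$, the case $|I|=1$ being immediate. Within a call, we use induction on $m\le m^*$.

Suppose that the earlier tagged particles have been retained and their calls have succeeded. Lemma 3 bounds the class of the next one. Extending the chain by step $m$ gives another needed chain, so (13) shows that this particle is retained. Its two calls have the budgets required by the claim, and they succeed by the outer induction. This proves the claim. The chain of length zero shows that the first call succeeds.

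Abort the run if the number of calls exceeds $2^{b+2}T^8e^{\mathsf W}/\delta$. By Lemma 2, this has probability at most $\delta/2$. The number of operations, including the evaluation of the mixtures, is polynomial in $dT$ and in this cap. No accuracy index exceeds $k+b$. The stated bounds follow. □

We can now bound the distance to the minimizer, which is the criterion used in [1].

**Theorem 2** *Assume (A1)–(A3) with $\alpha>3/2$, and let $\varepsilon,\delta\in(0,1/2)$. The global minimizer $x^*$ of (2) is almost surely unique. With probability at least $1-\delta$, the algorithm returns $\hat x$ such that*
$$|\hat x-x^*|\le\varepsilon\qquad\text{and}\qquad C_T(\hat x;y)\le C_T(x^*;y)+\varepsilon .$$
*It uses at most $(T/(\varepsilon\delta))^c$ operations and single-site minimizations of inverse polynomial accuracy, where $c=c(\alpha,d,A,\sigma)$.*

*The same holds for $\alpha=3/2$ with an additional factor $\exp(c\log^2T)$, and for $1<\alpha<3/2$ with an additional factor $\exp(cT^{3/2-\alpha})$. In these cases the factor also applies to the inverse accuracy.*

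**Proof:** By Proposition 1, $s_0$ is polynomial in $T$. In the three cases, $\mathsf W$ is $O(\log T)$, $O(\log^2T)$ and $O(T^{3/2-\alpha})$, respectively. It remains to convert an error in cost into a distance.

Let $x$ be $\varepsilon'$-optimal. Let $x^\pm$ be minimizers for the fields $y\pm\lambda e_i$, where $e_i$ is a coordinate vector and $\lambda>0$. Adding optimality inequalities gives
$$x_i^--\varepsilon'/\lambda\le x_i\le x_i^++\varepsilon'/\lambda,\qquad x_i^-\le x_i^*\le x_i^+ .$$
The function $y_i\mapsto x_i^*(y)$ is nondecreasing with values in $[-1,1]$, so
$$E[x_i^+-x_i^-]\le\frac{4\lambda}{\sigma\sqrt{2\pi}}\le\frac{2\lambda}{\sigma}.$$
Take $\lambda=\sqrt{\sigma\varepsilon'}$. The expected maximal distance from $x^*$ to an $\varepsilon'$-optimal point is then at most $3dT\sqrt{\varepsilon'/\sigma}$. Letting $\varepsilon'\to0$ proves uniqueness. For the remaining claims, use Markov's inequality and Theorem 1, with failure probability $\delta/2$ and accuracy
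$$\varepsilon'=\min\big\{\varepsilon,\ \sigma(\varepsilon\delta/(6dT))^2\big\}.\qquad\square$$

**Remark 1** If the sets $\mathcal X_t$ are finite and $\varepsilon$ is smaller than the separation of their points, then $\hat x=x^*$. In particular, for $\alpha>3/2$, the exact ground state of an Ising chain with arbitrary couplings satisfying (A2), in a Gaussian random field, is found in polynomially many operations with high probability.

## 7 Hardness results

Below the exponent $3/2$, a long block of sites can act as a single variable that withstands the noise.

**Theorem 3** *For every $\alpha<3/2$ there is a constant $A_0$ with the following property. Fix $A$ and $\sigma>0$ with $A\ge A_0\sigma$. Consider the instances of (2) that satisfy (A2) and (A3) with $\mathcal X_t=\{-1,1\}$, $f_t=0$ and $\bar y=0$. Finding a point whose cost is within $1$ of the minimum, with probability at least $2/3$ for every choice of the couplings, is NP-hard under randomized polynomial-time reductions.*

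**Proof:** Increasing $\alpha$ shrinks the class of instances, so we may assume that $1<\alpha<3/2$. Put $a=A/24$ and choose rationals $a_n\in[a2^{-\alpha n},2a2^{-\alpha n}]$. Define costs on $\{-1,1\}^{2^n}$ by $F_0=0$ and
$$F_{n+1}(x,x')=F_n(x)+F_n(x')-a_n\Big(\sum_tx_t+\sum_tx'_t\Big)^2 .$$
The squares $x_t^2$ contribute constants, which we ignore. The coupling between two sites $s\ne t$ has absolute value at most
$$2\sum_{n:\,2^{n+1}>|t-s|}a_n\le A|t-s|^{-\alpha}.$$

For each possible value $M$ of $\sum_tx_t$, let
$$U_n(M)=\min\Big\{F_n(x)-y\cdot x:\ \sum_tx_t=M\Big\},\qquad\bar U_n(M)=E\,U_n(M).$$
By symmetry, $\bar U_n$ is even. Let $M_n\ge0$ be a minimizer of it. Each $U_n(M)$ is $2^{n/2}$-Lipschitz in $y$, and $M$ takes $2^n+1$ values. Gaussian concentration gives
$$\Delta_n:=E\max_M|U_n(M)-\bar U_n(M)|\le2\sigma\sqrt{(n+1)2^n}.$$

Fixing the sum $M_n$ in both halves gives the first inequality below. Minimizing each half freely gives the second:
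$$
\begin{aligned}
\bar U_{n+1}(2M_n)&\le2\bar U_n(M_n)-4a_nM_n^2,\\
\bar U_{n+1}(M)&\ge2\bar U_n(M_n)-2\Delta_n-a_nM^2 .
\end{aligned}
$$
Taking $M=M_{n+1}$ yields $M_{n+1}^2\ge4M_n^2-2\Delta_n/a_n$. Since $M_0=1$,
$$4^{-n}M_n^2\ge1-\frac\sigma a\sum_{j\ge0}\sqrt{j+1}\;2^{(\alpha-3/2)j}\ge0.99,\tag{14}$$
provided that $A_0$ is large enough. This is where $\alpha<3/2$ is first used.

Now take a graph with $p$ vertices and a nonempty edge set $\mathcal E$. Let $\mathsf c$ be the size of its maximum cut. The multilinear function $P(z)=\sum_{vv'\in\mathcal E}z_vz_{v'}$ has minimum $P^*=|\mathcal E|-2\mathsf c\le0$ on $[-1,1]^p$.

Give each vertex $v$ a block $x^v$ of $L=2^n$ consecutive sites, whose sum we denote by $M^v$. With $T=pL$ and a rational $\lambda\in[AT^{-\alpha}/2,AT^{-\alpha}]$, use the cost
$$\sum_v\big[F_n(x^v)-y^v\cdot x^v\big]+\lambda P(M^1,\dots,M^p).$$
It satisfies (A2). With probability at least $0.9$, the maximal deviations of $U_n$ from $\bar U_n$ in the $p$ blocks sum to at most $10p\Delta_n$.

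On this event, compare a point that is within $1$ of the minimum to the best point whose block sums are $\pm M_n$, with signs given by a maximum cut. Since $\pm M_n$ minimize $\bar U_n$, inequality (14) shows that the block sums of the former satisfy
$$P(M^1/L,\dots,M^p/L)\le0.99P^*+\frac{20p\Delta_n+1}{\lambda L^2}.$$
The last term is $O(p^{1+\alpha}L^{\alpha-3/2}\sqrt{\log L})$. It is below $0.01$ for a suitable $L$ that is polynomial in $p$.

By multilinearity, we can round the coordinates to $\pm1$ one at a time without increasing $P$. The resulting cut has size at least
$$\tfrac12\big(|\mathcal E|-0.99P^*-0.01\big)\ge0.99\,\mathsf c .$$
The reduction succeeds with probability at least $2/3-0.1>1/2$. It generates the noise itself, to whatever polynomial number of bits the solver reads. Approximating MAX-CUT within any constant factor greater than $16/17$ is NP-hard [20], which completes the proof. □

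## 8 Summary

We have shown that a recursive particle method can minimize a nonconvex cost with unbounded memory at polynomial cost, with high probability. The result covers bounded unknowns with arbitrary single-site terms, bilinear couplings that decay with an exponent $\alpha>3/2$, and Gaussian noise of any fixed positive variance in the linear term. For $\alpha<3/2$ and sufficiently strong couplings, the same problem is NP-hard under randomized reductions. Theorem 1 applies more generally to any interaction with a matched hierarchy of small total width.

The degree of our polynomial is large and grows with $A/\sigma$, and we make no claim about practical speed. The upper bound counts real operations, not bit operations. At $\alpha=3/2$ we obtain a quasi-polynomial bound and do not know whether a polynomial one holds. Couplings that are not bilinear in the noisily observed variables, and the minimax costs of [1], are not covered.

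## A Proof of Lemma 4

**One link.** Fix $I$ and variances $v\ge s>0$. Let $\xi\sim N(0,v)$ and $\eta\sim N(0,s)$ be independent vectors in $\mathbb R^I$. Given a field $h$, the next field is
$$h'=h+S(Sx^*(h)+\eta).$$
Let $x^\circ(\cdot)$ be a Borel choice of a minimizer of $H_{I^-}+H_{I^+}$, as a function of the field. By (4), the maximum $\Gamma(\xi)$ in (8) is attained at
$$x^\circ\big(h+S(Sx^*(h)+\xi)\big)=x^\circ(h'+S\zeta),\qquad\zeta=\xi-\eta .$$
Put $z=S\big(x^\circ(h'+S\zeta)-x^*(h)\big)$. This vector is a function of $(h,\xi)$, and
$$\Gamma(\xi)\le\xi\cdot z-|z|^2/2 .\tag{15}$$

The vector $\omega_0=(s\xi+v\eta)/(s+v)$ is independent of $\zeta$ and has law $N(0,\gamma)$, where $1/\gamma=1/s+1/v$. Moreover, $\eta=\omega_0-a\zeta$ with $a=s/(s+v)$. For $\theta\in[0,1]$, define
$$\mathcal L=\frac{\varphi_\gamma(\omega_0-\theta z)}{\varphi_\gamma(\omega_0)},\qquad\mathcal M=\exp\Big(-\frac{\theta\,\eta\cdot z}s-\frac{\theta^2|z|^2}{2s}\Big).$$
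Then $E[\mathcal M\mid h,\xi]=1$. We have $\omega_0/\gamma=\xi/v+\eta/s$ and $1/\gamma\le2/s$. For the choice $\theta=s/(3v)$, inequality (15) therefore gives
$$\log(\mathcal L\mathcal M)\ge\frac\theta v\,\xi\cdot z-\frac{3\theta^2}{2s}|z|^2\ge\frac{s}{3v^2}\,\Gamma(\xi).\tag{16}$$

We next show that the kernel $\mathcal K\Psi(h)=E[\mathcal L\,\Psi(h')]$ is $Q$-dominated for every $\theta\in[0,1]$. Condition on $\zeta$, and replace $\omega_0$ by the variable $u=Sx^*(h)+\omega_0-a\zeta$, so that $h'=h+Su$. Then
$$\int p\,\mathcal K\Psi=E_\zeta\int\Psi(h')\int p(h'-Su)\,\varphi_\gamma(\omega(u))\,du\,dh',\tag{17}$$
where
$$\omega(u)=u+a\zeta-S\bar x(u),\qquad\bar x(u)=(1-\theta)\,x^*(h'-Su)+\theta\,x^\circ(h'+S\zeta)\in\mathsf B .$$
For fixed $h'$ and $\zeta$, the second term of $\bar x(u)$ does not depend on $u$. By (5),
$$(\omega(u_1)-\omega(u_2))\cdot(u_1-u_2)\ge|u_1-u_2|^2 .$$
Thus $\omega$ is injective and its inverse is $1$-Lipschitz on its range. Such an inverse does not increase Lebesgue measure, so $\int F(\omega(u))\,du\le\int F(\omega)\,d\omega$ for every Borel $F\ge0$. In addition,
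$$p(h'-Su)=p\big(h'-Q\bar x(u)-S(\omega(u)-a\zeta)\big)\le p^Q\big(h'-S(\omega(u)-a\zeta)\big).$$
The inner integral in (17) is therefore at most
$$\int\varphi_\gamma(\omega)\,p^Q\big(h'-S(\omega-a\zeta)\big)\,d\omega .$$
Averaging over $\zeta$ gives $E[p^Q(h'-S\eta)]$, as required.

**The whole chain.** Fix $i\ge1$. At link $j$, apply the preceding construction with
$$\eta=\eta_{m_j},\qquad\xi=2\eta_{m_j-i},\qquad s=s_{m_j},\qquad v=2^{i+2}s .$$
If $m_j\le i$, use an auxiliary $\xi$ and take $\theta=0$. In both cases,
$$\log(\mathcal L_j\mathcal M_j)\ge2^{-i}\rho^{(j)}_{m_j-i}/48,$$
where the superscript identifies the link.

The noises of each link are independent of those of the earlier links and of $y$. Hence $E\prod_j\mathcal M_j=1$, while Lemma 1 gives $E\prod_j\mathcal L_j\le e^{\mathsf W}$. By the Cauchy–Schwarz inequality,
$$E\exp\Big(\frac{2^{-i}}{96}\sum_j\rho^{(j)}_{m_j-i}\Big)\le e^{\mathsf W/2}.$$
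Convexity of the exponential, with weights $2^{-i}$ for $i\ge1$, then gives
$$E\exp\Big(\frac1{96}\sum_j\sum_{i\ge1}4^{-i}\rho^{(j)}_{m_j-i}\Big)\le e^{\mathsf W/2}.\tag{18}$$

It remains to treat the variables $G$. Those of link $j$ with index at most $m_j$ are determined before the seed passed on by that link is used. So is the budget of the next call. Consequently, for fixed $i\ge0$ and given the earlier links, $G^{(j)}_{m_j-i}$ is either zero or the sum of an exponential variable of mean one and an independent squared standard normal. Such a sum satisfies $Ee^{G/4}=\frac43\sqrt2<2$. Successive conditioning gives
$$E\exp\Big(\frac14\sum_jG^{(j)}_{m_j-i}\Big)\le2^\ell .$$
By convexity, now with weights $2^{-i-1}$ for $i\ge0$,
$$E\exp\Big(\frac18\sum_j\sum_{i\ge0}4^{-i}G^{(j)}_{m_j-i}\Big)\le2^\ell .\tag{19}$$
The lemma follows from (9), (18), (19) and the Cauchy–Schwarz inequality. □
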